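# How Much Dependence a Finite Variation Norm Can Tolerate: A Sharp Information Threshold for the Average Causal Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we observe a single series of covariates, binary treatments and binary outcomes. Each covariate may react to the whole past, while treatment and outcome depend on the past only through the current covariate. The logits of the propensity score and the outcome regression are unknown cadlag functions with finite variation norm. For independent data, van der Laan (2015) showed that such an assumption yields an efficient targeted minimum loss-based estimator (TMLE) of the average causal effect in any fixed dimension, and he anticipated an extension to dependent data. We determine how far that extension goes. Efficiency here means asymptotic linearity with the usual efficient influence curve.

Let $\iota$ be the information density between a covariate and the past. Over stationary ergodic series with a fixed variation bound and $P(\iota>t)\le\phi(t)$, uniformly efficient estimation is possible if and only if $t\phi(t)\to0$. A lasso-based TMLE that does not know the variation bound is efficient at every stationary ergodic series with finite mutual information $E\iota$, without a mixing condition. No moment of $\iota$ of smaller order guarantees even root-$n$ consistency, for any estimator. For tails $t^{-\gamma}$ with $0<\gamma<2$, the minimax remainder has exact order $n^{-\gamma/(1+\gamma)}$ in every fixed dimension. Without a restriction on $\iota$ no rate of convergence can be guaranteed, even if the efficient influence curve is a bounded martingale difference sequence.

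We also show that dependence can make the nuisance rate $n^{-1/4}$ necessary. Over possibly nonstationary series with a scalar covariate taking at most $n^3$ values and variation bound $M_n$, uniformly efficient estimation is possible exactly when $M_n\log n=o(n^{1/4})$. This is exactly when the propensity score can be estimated faster than $n^{-1/4}$.

## 1 Introduction

We consider estimation of an average causal effect when the only smoothness assumption on the nuisance parameters is a finite variation norm. For independent and identically distributed (i.i.d.) data, van der Laan (2015) proved that minimizing empirical risk under a variation bound, now called the highly adaptive lasso, converges faster than $n^{-1/4}$ in every dimension. He deduced that a one-step TMLE is efficient. The rate was later improved to $n^{-1/3}$ up to logarithms (Bibaut and van der Laan, 2019; Fang et al., 2021). In his discussion he predicts that the efficiency result will carry over to dependent data with enough conditional independence to supply the required central limit theorems.

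The work on dependent data that we know of gives sufficient conditions. Targeted estimators for a single time series have been analyzed under conditions on a martingale process indexed by the nuisance class (van der Laan and Malenica, 2018; Malenica et al., 2021), and cross-fitted estimators under mixing (Yu et al., 2026). The bounds of Ziemann and Tu (2022) for dependent regression use supremum norm covers, which a variation ball does not have.

In online prediction, thresholds cannot be learned from adversarial covariates (Littlestone, 1988). They become learnable when the conditional law of each covariate has a bounded density (Rakhlin et al., 2011; Block et al., 2024), or a bounded Kullback–Leibler or other superlinear divergence (Block and Polyanskiy, 2023), relative to a base measure. The last paper is the closest to ours in its measure of dependence. These results concern predictions made before the outcome is seen. They do not decide whether a smooth functional can be estimated efficiently from the completed series. Lower bounds for estimation from adaptive covariates are known in linear and kernel models (Lattimore, 2023).

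In this article we give matching upper and lower bounds for the average causal effect with an unknown propensity score, binary treatment and outcome, and fixed dimension. A central limit theorem for the efficient influence curve is not enough (Theorem 3). For stationary ergodic series, finite mutual information between a covariate and the past is enough (Theorem 2). The exact boundary for uniform efficiency is a tail of order $1/t$ for the information density (Corollary 1).

For a scalar covariate with polynomially many values, we also find that the best possible remainder has the order of the squared nuisance error (Theorem 4). Statements of this kind are known for i.i.d. data when the nuisance fits are black boxes (Balakrishnan et al., 2023). Here the function class is known, and for i.i.d. data in the same class the conclusion is false.

### 1.1 Organization of the article

Section 2 defines the model and the measure of dependence. Section 3 analyzes the likelihood under a variation bound, and Section 4 analyzes the TMLE. Section 5 constructs the example, and Section 6 derives the lower bounds and the sharp thresholds. Section 7 is a discussion. The appendix proves the maximal inequality behind the upper bounds.

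### 1.2 General idea

Let treatment $A$ and outcome $Y$ be independent fair coins, and tilt their joint law to $\frac14\{1\pm2\sigma(A+Y-1)\}$. The two tilted laws have the same nonzero treatment effect, and their average is the pair of fair coins.

Let the sign of the tilt be the side of an unknown threshold on which the covariate lies. The nuisance parameters are then step functions. Now place each covariate at the posterior median of the threshold. Given the past, the two signs are equally likely, so the data look like fair coins.

If the data really are fair coins, the same search still closes in on a point. The side of that point on which a covariate lies is then partly caused by its treatment and outcome. The same variable is therefore a confounder under one hypothesis and a collider under the other, and the data cannot tell which.

A search of $L$ steps moves the target by order $L/n$, and each of its covariates carries information of order at most $L$ about the past. At $L=\sqrt n$, a fraction $1/\sqrt n$ of the covariates carries information of order $\sqrt n$. This is the critical tail $1/t$.

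For the upper bound we sort the observations by the size of their information density. Where it is at most $t$, with $t\ge\log(en)$, the knots of a fit can be rounded to a nonrandom dictionary of size $e^{O(t)}$. A group of $m$ such observations contributes about $\min(m,t^{2/3}m^{1/3})$ to the total squared error. For the tails of interest, the sum over dyadic $t$ is dominated by the group with $m\approx t$. There a bounded number of knots suffices, so the logarithms that usually carry the dimension disappear.

## 2 The estimation problem and the measure of dependence

We observe $O_i=(W_i,A_i,Y_i)\in[0,1]^d\times\{0,1\}^2$, $i=1,\dots,n$, adapted to a filtration $(\mathcal F_i)_{i\ge0}$. We assume

$$
P(A_i=1\mid\mathcal F_{i-1},W_i)=\bar G_0(W_i),\qquad P(Y_i=1\mid\mathcal F_{i-1},W_i,A_i)=\bar Q_0(A_i,W_i).\tag{1}
$$

The law of $W_i$ given $\mathcal F_{i-1}$ is unspecified. A stationary series is indexed by $\mathbb Z$ and has $\mathcal F_i=\sigma(O_j:j\le i)$. We write $P_n$ for the empirical mean.

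**Variation norm:** A cadlag function of finite variation norm has the form $f(w)=\int1\{w\ge x\}\,\nu(dx)$ for a finite signed measure $\nu$ on $[0,1]^d$, and $\|f\|_v$ is the total mass of $|\nu|$ (Gill et al., 1995; Munch et al., 2024, Proposition 3). Thus $\|f\|_\infty\le\|f\|_v$. A product of orthant indicators is an orthant indicator, so $\|fg\|_v\le\|f\|_v\|g\|_v$. For $B,M\ge1$ let

$$
\mathcal V(B,M)=\{f:\|f\|_\infty\le B,\ \|f\|_v\le M\}.
$$

**Nuisance parameters and loss functions:** We work on the logit scale, as in Section 8.3 of van der Laan (2015). The three true logits are $f_{a0}=\operatorname{logit}\bar Q_0(a,\cdot)$ for $a=0,1$, and $f_{20}=\operatorname{logit}\bar G_0$. If they have finite variation norm, the probabilities are bounded away from 0 and 1. Put $(S_a,Z_a)=(1\{A=a\},Y)$ for $a=0,1$ and $(S_2,Z_2)=(1,A)$. The log-likelihood losses are

$$
\mathcal L_s(f)(O)=S_s\{\log(1+e^{f(W)})-Z_sf(W)\},\qquad s=0,1,2.
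$$

**Target parameter and efficiency:** Let $\tau_0=\bar Q_0(1,\cdot)-\bar Q_0(0,\cdot)$, and let $\psi_{0,n}=P_n\tau_0$ be the average causal effect at the observed covariates. Let

$$
H_{\bar G}(A,W)=\frac{A}{\bar G(W)}-\frac{1-A}{1-\bar G(W)},\qquad H_0=H_{\bar G_0}.
$$

The remainder of an estimator $\hat\psi$ is

$$
R_n(\hat\psi)=\hat\psi-\psi_{0,n}-P_nH_0(Y-\bar Q_0).\tag{2}
$$

We call $\hat\psi$ *efficient* if $R_n(\hat\psi)=o_P(n^{-1/2})$, and *uniformly efficient* over a model if this convergence is uniform over the model.

For a stationary series, put $\psi_0=E\tau_0(W_1)$ and $D_0^*=H_0(Y-\bar Q_0)+\tau_0-\psi_0$. Then $R_n(\hat\psi)=\hat\psi-\psi_0-P_nD^*_0$, so this is the usual definition for i.i.d. data.

By (1), the last term of (2) is an average of bounded martingale differences. For a stationary ergodic series, efficiency therefore implies (Billingsley, 1961)

$$
\sqrt n(\hat\psi-\psi_{0,n})\Rightarrow N\big(0,E\{H_0(Y-\bar Q_0)\}^2\big).
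$$

**Information density:** Fix a probability measure $\mu$ on $[0,1]^d$. Let $\iota_i$ be the logarithm of the $\mu$-density of the conditional law of $W_i$ given $\mathcal F_{i-1}$, evaluated at $W_i$. We set $\iota_i=\infty$ on the singular part of that law. Then $\iota_i$ is a function of $(\mathcal F_{i-1},W_i)$, and for every Borel set $\Gamma$,

$$
P(W_i\in\Gamma,\ \iota_i\le t\mid\mathcal F_{i-1})\le e^t\mu(\Gamma).\tag{3}
$$

None of our estimators uses $\mu$.

For a stationary series we always take $\mu$ to be the law of $W_1$. Then $E\iota_1$ is the mutual information between $W_1$ and the past. The negative part of $\iota_1$ has mean at most 1, so finite mutual information implies $tP(\iota_1>t)\to0$. It holds, for example, if $W_1$ has a uniformly bounded Lebesgue density given the past, or is discrete with finite entropy.

**Two models:** For a nonincreasing $\phi:[0,\infty)\to(0,1]$, let $\mathcal M(\phi,B,M)$ consist of the stationary ergodic series that satisfy (1), have logits in $\mathcal V(B,M)$, and satisfy $P(\iota_1>t)\le\phi(t)$ for all $t\ge0$.

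Let $\mathcal M_b(B,M)$ consist of the laws, stationary or not, that satisfy (1), have logits in $\mathcal V(B,M)$, and have covariates confined to a nonrandom set of at most $e^b$ points. With $\mu$ uniform on that set, $\iota_i\le b$.

The letter $K$ denotes constants that may change from line to line. Unless stated otherwise they depend only on $d$ and $B$.

## 3 The likelihood under a variation bound

### 3.1 A maximal inequality

Let $t_j=2^j\log(en)$ for $j\ge0$. Split $\{1,\dots,n\}$ into the random sets

$$
I_0=\{i:\iota_i\le t_0\},\qquad I_j=\{i:t_{j-1}<\iota_i\le t_j\},\qquad I_\infty=\{i:\iota_i=\infty\},
$$

and put $m_j=E|I_j|$. Let $\ell(k)=1$ if $d=1$, and $\ell(k)=(\log_22k)^{d-1/2}$ if $d\ge2$. Our upper bounds are expressed through

$$
\Lambda_n=m_\infty+\sum_{j\ge0}\min\Big\{m_j,\ \inf_{k\in\mathbb N}\Big(kt_j+\frac{m_jM^2\ell(k)^2}{k^2}\Big)\Big\}.\tag{4}
$$

**Lemma 1** *Let $\xi_i$ be $\mathcal F_i$-measurable, with $|\xi_i|\le1$ and $E(\xi_i\mid\mathcal F_{i-1},W_i)=0$. Let $h:[0,1]^d\times[-B,B]^4\to[-K_0,K_0]$ be measurable and $K_0$-Lipschitz in its second argument, and write $h_f(w)=h(w,f(w))$. For every $c>0$ there is a random variable $X\ge0$ with $EX\le K(d,c,K_0)\Lambda_n$ such that*

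$$
\Big|\sum_{i=1}^n\xi_ih_f(W_i)\Big|\le c\sum_{i=1}^nh_f(W_i)^2+X\qquad\text{for all }f\in\mathcal V(B,M)^4.
$$

**Lemma 2**

*(a) Let $0<\gamma<2$ and $1/3<\beta<1/(1+\gamma)$. If $n^{-1}\sum_iP(\iota_i>t)\le\eta t^{-\gamma}$ for all $t\ge\log(en)$, then*

$$
\Lambda_n\le K(d,M,\gamma,\beta)\{(\eta n)^{1/(1+\gamma)}+n^\beta\log(en)\}.
$$

*(b) If $\iota_i\le b$ for all $i$, where $\log(en)\le b\le n/M$, then $\Lambda_n/n\le K(d)\{Mb\,\ell(n)/n\}^{2/3}$.*

Both lemmas are proved in the appendix. Taking $\gamma=1$ and $\eta=\sup_{t\ge\log(en)}t\phi(t)$ in (a) shows that, for fixed $M$,

$$
t\phi(t)\to0\quad\Longrightarrow\quad\Lambda_n=o(\sqrt n)\ \text{ uniformly over }\mathcal M(\phi,B,M).\tag{5}
$$

### 3.2 Curvature of the empirical risk

**Lemma 3** *Assume (1) with true logits in $\mathcal V(B,M)$. There are $c_1=c_1(B)>0$ and $X_n\ge0$ with $EX_n\le K\Lambda_n$ such that*

$$
P_n\mathcal L_s(f)-P_n\mathcal L_s(f_{s0})\ge c_1P_n(f-f_{s0})^2-X_n/n\tag{6}
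$$

*for all $s$ and all $f\in\mathcal V(B,M)$. For $s\in\{0,1\}$, (6) also holds for all $f=f'+\epsilon H_{\bar G}(s,\cdot)$ with $f',\operatorname{logit}\bar G\in\mathcal V(B,M)$ and $|\epsilon|\le1$.*

**Proof:** Let $h=f-f_{s0}$. Regard $\epsilon$ as a constant function, which lies in $\mathcal V(B,M)$. Then $h$ and $h^2$ are of the form in Lemma 1, with $K_0$ depending only on $B$.

Put $\xi_s=S_s\{Z_s-\operatorname{expit}f_{s0}(W)\}$. The logistic loss is strongly convex on bounded intervals, so for some $c=c(B)>0$ the left side of (6) is at least $cP_nS_sh^2-P_n\xi_sh$.

By (1), the conditional mean $\pi_s(W)$ of $S_s$ given the past and $W$ is at least $\delta=\operatorname{expit}(-B)$. Apply Lemma 1 to $S_s-\pi_s$ and $h^2$, with an offset small enough that the term in $h^4$ is at most $(\delta/2)h^2$. Apply it again to $\xi_s$ and $h$. This gives

$$
P_nS_sh^2\ge\tfrac\delta2P_nh^2-X'/n,\qquad|P_n\xi_sh|\le\tfrac{c\delta}4P_nh^2+X''/n,
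$$

where $X'$ and $X''$ have means at most $K\Lambda_n$. Hence (6) holds with $c_1=c\delta/4$, and with $X_n$ the sum of the variables $cX'+X''$ over the finitely many cases. □

We use two initial estimators. The *constrained MLE* minimizes $P_n\mathcal L_s(f)$ over $\mathcal V(B,M)$. The *penalized MLE* minimizes $P_n\mathcal L_s(f)+n^{-1/2}\|f\|_v$ over all $f$ of finite variation norm.

Both exist. Take the product grid generated by 0 and the observed coordinates, and replace $f(w)$ by its value at the largest grid point below or equal to $w$. This changes no fitted value and increases neither norm. So each estimator solves a convex problem with at most $(n+1)^d$ indicator basis functions.

## 4 The one-step TMLE under dependence

### 4.1 A finite sample bound

Let $f_{0n},f_{1n},f_{2n}$ be initial fits, let $\bar Q_n,\bar G_n$ be the corresponding probabilities, and put $H_n=H_{\bar G_n}$. Let $\epsilon_n$ minimize

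$$
\sum_{a=0,1}P_n\mathcal L_a\big(f_{an}+\epsilon H_n(a,\cdot)\big)
$$

over $\epsilon\in[-1,1]$. Put $f^*_{an}=f_{an}+\epsilon_nH_n(a,\cdot)$ and $\bar Q_n^*(a,\cdot)=\operatorname{expit}f^*_{an}$. The one-step TMLE is

$$
\psi_n^*=P_n\{\bar Q^*_n(1,W)-\bar Q^*_n(0,W)\}.
$$

All steps use the full series. Define

$$
e_n=\max_s\{P_n\mathcal L_s(f_{sn})-P_n\mathcal L_s(f_{s0})\}_+ .
$$

**Theorem 1** *Assume (1) with true logits in $\mathcal V(B,M)$. There is $X_n\ge0$ with $EX_n\le K\Lambda_n$ such that, whenever the three initial fits lie in $\mathcal V(B,M)$,*

$$
|R_n(\psi^*_n)|+\sum_{s=0}^2P_n(f_{sn}-f_{s0})^2\le K(X_n/n+e_n).
$$

*For the constrained MLE, $e_n=0$, so the left side has mean at most $K\Lambda_n/n$.*

**Proof:** Let $X_n$ be the sum of the variable in Lemma 3 and the variables from the three applications of Lemma 1 below. Put $\rho_n=X_n/n+e_n$.

By (6), $P_n(f_{sn}-f_{s0})^2\le K\rho_n$. The update does not increase the summed outcome loss, so (6) also gives $\sum_aP_n(f^*_{an}-f_{a0})^2\le K\rho_n$. Since $|H_n|\ge1$, these two bounds imply $\epsilon_n^2\le K\rho_n$. If $|\epsilon_n|=1$ the theorem follows, because $|R_n(\psi_n^*)|\le K$ always.

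Otherwise $P_nH_n(Y-\bar Q^*_n)=0$. Put $\Delta_a=(\bar Q_n^*-\bar Q_0)(a,\cdot)$ and $U_n=\Delta_1/\bar G_n+\Delta_0/(1-\bar G_n)$. Then $\Delta_1-\Delta_0-H_n\Delta_A=(\bar G_n-A)U_n$. Adding the score equation to $\psi^*_n-\psi_{0,n}=P_n(\Delta_1-\Delta_0)$ yields

$$
R_n(\psi^*_n)=\sum_{a=0,1}P_n\,\xi_a\,(H_n-H_0)(a,W)-P_n\,\xi_2U_n+P_n(\bar G_n-\bar G_0)U_n,
$$

with $\xi_s$ as in the proof of Lemma 3.

The functions $(H_n-H_0)(a,\cdot)$, $U_n$ and $\bar G_n-\bar G_0$ have empirical mean square at most $K\rho_n$. They are also of the form in Lemma 1, with $f=(f_{0n},f_{1n},f_{2n},\epsilon_n)$. That lemma with $c=1$ bounds the three terms containing $\xi_s$ by $K\rho_n$. The Cauchy–Schwarz inequality bounds the last term. □

Theorem 1 does not assume stationarity. Since (4) is concave in the $m_j$, conditioning shows that $\mu$ may even be $\mathcal F_0$-measurable. If all covariates are $\mathcal F_0$-measurable, their empirical distribution gives $\iota_i\le\log n$, however dependent they are. Any difficulty must therefore come from feedback of treatments and outcomes into later covariates.

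### 4.2 Efficiency when the variation norm is unknown

**Theorem 2** *Let the series be stationary and ergodic and satisfy (1), with logits of finite variation norm. Assume $tP(\iota_1>t)\to0$, as holds when the mutual information between $W_1$ and the past is finite. Then the penalized MLEs satisfy $P_n(f_{sn}-f_{s0})^2=o_P(n^{-1/2})$, and the one-step TMLE based on them is efficient.*

**Proof:** Let $B=M=1+\max_s\|f_{s0}\|_v$. By (5), $X_n=o_P(\sqrt n)$. By Theorem 1 it suffices to show that the fits lie in $\mathcal V(M,M)$ with probability tending to one, and that $e_n=o_P(n^{-1/2})$.

If $\|f_{sn}\|_v>M$, some $f$ on the segment from $f_{s0}$ to $f_{sn}$ has $\|f\|_v=M$. By convexity its penalized risk is at most that of $f_{s0}$. Then (6) gives $n^{-1/2}\le X_n/n$, which has probability tending to zero. This proves the first claim.

Comparison with $f_{s0}$ gives $e_n\le Mn^{-1/2}$, so $P_n(f_{sn}-f_{s0})^2\to0$ in probability. Orthants have finite $L^1(\mu)$ bracketing numbers, so by the ergodic theorem $P_n-\mu\to0$ uniformly over orthants. Since $\|(f_{sn}-f_{s0})^2\|_v\le4M^2$ with probability tending to one, it follows that $\|f_{sn}-f_{s0}\|_{L^2(\mu)}\to0$ in probability.

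Define

$$
M_s=\lim_{\eta\downarrow0}\ \inf\{\|f\|_v:\|f-f_{s0}\|_{L^2(\mu)}\le\eta\}.
$$

The consistency just proved implies $(M_s-\|f_{sn}\|_v)_+=o_P(1)$. There are also nonrandom functions $f^k$ with $\|f^k\|_v\to M_s$ and $f^k\to f_{s0}$ $\mu$-almost everywhere, hence almost surely at every $W_i$. Comparing the penalized risks of $f_{sn}$ and $f^k$ and letting $k\to\infty$ gives

$$
P_n\mathcal L_s(f_{sn})-P_n\mathcal L_s(f_{s0})\le n^{-1/2}(M_s-\|f_{sn}\|_v).
$$

Thus $e_n=o_P(n^{-1/2})$. □

## 5 Example: A confounder that cannot be detected

We take $d=1$. For larger $d$, set the other coordinates to zero and let the nuisance parameters ignore them. This preserves their norms.

### 5.1 The tilted coins

Write $\alpha=2A-1$ and $y=2Y-1$. For a cadlag $u:[0,1]\to[-\frac14,\frac14]$, let the law of $(A,Y)$ given the past and $W=w$ be

$$
p_u(A,Y\mid w)=\tfrac14\{1+u(w)(\alpha+y)\}.\tag{7}
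$$

Direct calculation gives

$$
f_{00}=-\log(1-2u),\quad f_{10}=\log(1+2u),\quad f_{20}=\log\frac{1+u}{1-u},\quad\tau_0=-\frac{u^2}{1-u^2}.\tag{8}
$$

The functions $\bar Q_0$ and $\bar G_0$ take values in $[\frac13,\frac23]$. Each logit is a 4-Lipschitz function of $u$ that vanishes at zero, so

$$
\|f_{s0}\|_\infty\le1,\qquad\|f_{s0}\|_v\le4\|u\|_v.\tag{9}
$$

The product $\alpha y$ has conditional mean zero under (7), and

$$
|H_0(Y-\bar Q_0)-\alpha y|=\Big|\frac{uy}{1+u\alpha}+\frac{u\alpha}{(1+u\alpha)^2}\Big|\le4|u|.\tag{10}
$$

### 5.2 The search

Fix $\sigma\in(0,\frac14]$ and points $x_1<\dots<x_N$. For $\theta\in\{1,\dots,N\}$ let $\kappa_\theta(x)=1$ if $x\ge x_\theta$, and $\kappa_\theta(x)=-1$ otherwise.

The rule in the next lemma is the probabilistic bisection of Horstein (1963), restricted to a grid as in Burnashev and Zigangirov (1974). That such schemes make their outputs independent is the posterior matching principle of Shayevitz and Feder (2011). We use this principle to hide confounding.

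**Lemma 4** *There is a deterministic rule for choosing $W_i\in\{x_1,\dots,x_N\}$ from the earlier pairs $(A,Y)$ with the following property. Let $\Pi^0$ and $\Pi^\theta$ be the laws of a run of $L$ steps under $u=0$ and $u=\sigma\kappa_\theta$. Then*

$$
\chi^2\Big(N^{-1}\sum_{\theta=1}^N\Pi^\theta\ \Big\|\ \Pi^0\Big)\le\frac{4e^{2\sigma^2L}}N.
$$

**Proof:** The likelihood ratio after $i$ steps is

$$
\lambda_i(\theta)=\prod_{k\le i}\{1+\sigma\kappa_\theta(W_k)(\alpha_k+y_k)\}.
$$

Let $\bar\lambda_i$ be its average over $\theta$, and put $\omega_i(r)=N^{-1}\sum_\theta\lambda_i(\theta)\kappa_\theta(x_r)$. With $\omega_i(0)=-\bar\lambda_i$, the sequence $\omega_i(r)$ increases to $\omega_i(N)=\bar\lambda_i$ by increments $2\lambda_i(r)/N$.

Choose $W_{i+1}=x_r$ for the least $r$ with $\omega_i(r)\ge0$. Then $0\le\omega_i(r)\le2\lambda_i(r)/N$, and

$$
\bar\lambda_{i+1}-\bar\lambda_i=\sigma\,\omega_i(r)(\alpha_{i+1}+y_{i+1}).
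$$

Under $\Pi^0$ the last factor is independent of the past, with mean 0 and variance 2. Hence $E\lambda_i(\theta)^2=(1+2\sigma^2)^i$, and

$$
E\omega_i(r)^2\le4N^{-2}\sum_\theta E\lambda_i(\theta)^2=4(1+2\sigma^2)^i/N.
$$

Summing the orthogonal increments gives $E(\bar\lambda_L-1)^2\le4\{(1+2\sigma^2)^L-1\}/N$. □

### 5.3 From testing to estimation

From now on $\mathcal E_n$ denotes either $|R_n(\hat\psi)|$ for an estimator $\hat\psi$ of the effect, or $P_n(\hat f-f_{20})^2$ for an estimator $\hat f$ of the propensity logit. Each statement about $\mathcal E_n$ holds for both readings. The next lemma compares one law with a mixture, as in Robins et al. (2009).

**Lemma 5** *Let $P^0$ and finitely many $P^\theta$ satisfy (7). Suppose that $u^0=0$ and $|u^\theta|=\sigma$ on a set $J$, and that $u^\theta=u^0$ off $J$. Let $\bar P$ be the average of the $P^\theta$, and let $T=\#\{i\le n:W_i\in J\}$. Suppose that $E^\theta T\le m$, that $\sigma^2m\ge2^{14}$, and that*

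$$
P^0(\Gamma)+\bar P(\Gamma^c,\ T\ge m/2)\ge3/16\tag{11}
$$

*for every event $\Gamma$ determined by the sample. Then, with $\Delta=\sigma^2m/8$, every estimator satisfies*

$$
P^0(n\mathcal E_n\ge\Delta)+\operatorname{ave}_\theta P^\theta(n\mathcal E_n\ge\Delta)\ge1/8.
$$

**Proof:** Let $U$ be $nR_n(\hat\psi)$ computed with the nuisance parameters of $P^0$. It is a statistic. By (8), under $P^\theta$,

$$
nR_n(\hat\psi)=U+\frac{\sigma^2T}{1-\sigma^2}-V,\qquad V=\sum_{i:W_i\in J}\{H_0(Y-\bar Q_0)-\alpha y\}(O_i).
$$

The sum $V$ is a martingale under $P^\theta$, and (10) gives $E^\theta V^2\le16\sigma^2m$. Hence $P^\theta(|V|>\Delta)\le2^{10}/(\sigma^2m)\le1/16$. If $|U|<\Delta$, $T\ge m/2$ and $|V|\le\Delta$, then $nR_n(\hat\psi)\ge2\Delta$. Now apply (11) to $\Gamma=\{|U|\ge\Delta\}$.

For the propensity logit take $\Gamma=\{\sum_{i:W_i\in J}\hat f(W_i)^2\ge\Delta\}$. On $J$, the true logit is zero under $P^0$ and has modulus at least $2\sigma$ under $P^\theta$. So $\Gamma$ implies $n\mathcal E_n\ge\Delta$ under $P^0$. Under $P^\theta$, the event $\Gamma^c\cap\{T\ge m/2\}$ implies $(n\mathcal E_n)^{1/2}\ge4\sqrt\Delta-\sqrt\Delta$ by the triangle inequality. □

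### 5.4 A stationary version

We interleave finitely or countably many searches, indexed by $j\ge1$. Search $j$ has an amplitude $\sigma_j$, a length $L_j$ and a frequency $p_j>0$, where $\sum_j\sigma_j\le1/16$ and $\sum_jp_j<1$. It uses $N_j=\lceil16e^{2\sigma_j^2L_j}\rceil$ points in the interval $J_j=[2^{-j},2^{-j+1})$.

**Parameters:** The unknown parameter is $(\theta_j)$ with $\theta_j\in\{0,\dots,N_j\}$. On $J_j$ put $u=\sigma_j\kappa_{\theta_j}$ if $\theta_j\ge1$. Put $u=0$ everywhere else. Then $\|u\|_v\le4\sum_j\sigma_j\le1/4$, so the logits lie in $\mathcal V(1,1)$ by (9).

**Covariates:** At each time draw a label independently of the past. It equals $j$ with probability $p_j$, and 0 otherwise. Label 0 gives $W_i=0$. Label $j$ gives the next point of search $j$, computed by Lemma 4 from the record of its current run. After $L_j$ steps this record is erased and a new run starts. The pair $(A_i,Y_i)$ follows (7). The covariate rule does not involve $(\theta_j)$.

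**Stationarity and ergodicity:** Let the records be independent. Give record $j$ a length uniform on $\{0,\dots,L_j-1\}$, and given its length let it be an initial segment of a run. This law is preserved by a step of any search, so it defines a stationary series satisfying (1).

For each $k$, consider the first $k$ records together with the current observation, with the observation masked when its label exceeds $k$. This is a finite irreducible Markov chain, since every pair $(A,Y)$ has positive probability and every record can be emptied and rebuilt. These ergodic processes generate increasing $\sigma$-fields that exhaust the whole process, which is therefore ergodic.

**Information:** Given the past, a point of $J_j$ has probability at most $p_j$. If it can occur at all, its marginal probability is at least $p_jL_j^{-1}8^{-L_j}$, because each value in (7) is at least $1/8$. Hence $\iota_1\le3L_j$ on label $j$, while $\iota_1=0$ on label 0. So for $t\ge0$,

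$$
P(\iota_1>t)\le\sum_{j:3L_j>t}p_j.\tag{12}
$$

**Central limit theorem:** By (8), $\tau_0(W_i)$ depends only on the label. Therefore $D_0^*(O_i)$ is a bounded, stationary and ergodic martingale difference sequence. It follows that $\sqrt nP_nD_0^*\Rightarrow N(0,ED_0^{*2})$, just as for i.i.d. data.

**Lemma 6** *Suppose $p_j=L_j/(8n)$ and $\sigma_j^2L_j\ge2^{17}$. Fix all parameters except $\theta_j$. Let $\theta_j$ be zero with probability $1/2$, and otherwise uniform on $\{1,\dots,N_j\}$. For every estimator, the prior mean of*

$$
P\{\mathcal E_n\ge\sigma_j^2L_j/(64n)\}
$$

*is at least $1/16$.*

**Proof:** We apply Lemma 5 with $J=J_j$ and $m=L_j/8$. The count $T$ is binomial with mean $m$.

Let $\Omega$ be the event that record $j$ has length at most $L_j/2$ at time zero and that $m/2\le T\le L_j/2$. Its probability is the same under all hypotheses. By independence and Chebyshev's inequality it is at least $\frac12(1-4/m)\ge\frac14$. On $\Omega$, all visits to $J_j$ belong to a single run.

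Condition on the labels, on the initial length of record $j$, and on everything generated outside $J_j$. The law of these variables does not involve $\theta_j$. Given them, the single run has the law in Lemma 4, and on $\Omega$ the sample is a function of that run.

By the choice of $N_j$, the $\chi^2$ divergence in Lemma 4 is at most $1/4$. So the conditional total variation distance between $P^0$ and $\bar P$ is at most $1/4$. Thus $P^0(\Gamma\cap\Omega)+\bar P(\Gamma^c\cap\Omega)\ge\frac14\cdot\frac34$, which proves (11). □

## 6 Lower bounds and sharp thresholds

### 6.1 Stationary series

Define

$$
r_n=n^{-1}\max\{L\in\mathbb N_0:L\le n\phi(3L)\}.
$$

Then $r_n\le\phi(3nr_n)$, and $nr_n\to\infty$ because $\phi>0$.

**Theorem 3** *Let $\phi:[0,\infty)\to(0,1]$ be nonincreasing.*

*(a) For all large $n$, every estimator satisfies*

$$
\sup_{P\in\mathcal M(\phi,1,1)}P(\mathcal E_n\ge2^{-14}r_n)\ge1/16.
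$$

*(b) Let $\varepsilon_n>0$ satisfy $\liminf\varepsilon_n/r_n=0$. For every sequence of estimators there is a single $P\in\mathcal M(\phi,1,1)$ under which $\mathcal E_n$ is not $O_P(\varepsilon_n)$.*

*Both statements hold within families in which the rule generating the covariates is known and $D_0^*(O_i)$ is a bounded martingale difference sequence.*

**Proof:** For (a), use one search with $\sigma_1=1/16$, $L_1=nr_n$ and $p_1=r_n/8$. Since $p_1\le\phi(3L_1)$, (12) shows that all the resulting laws lie in $\mathcal M(\phi,1,1)$. Lemma 6 applies once $nr_n\ge2^{25}$.

For (b), we combine infinitely many scales, as in Ritov and Bickel (1990). Let $\sigma_j=2^{-j-4}$. Choose $n_1<n_2<\cdots$ so that $L_j=\lfloor2^{-j}n_jr_{n_j}\rfloor$ satisfies

$$
\sigma_j^2L_j\ge2^{17},\qquad\sigma_j^2L_j/(64n_j)\ge j\,\varepsilon_{n_j}.
$$

Put $p_j=L_j/(8n_j)$. Then $p_j\le2^{-j-3}\phi(3L_j)$, so (12) gives $P(\iota_1>t)\le\phi(t)$ for every parameter $\theta=(\theta_j)$.

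Give the $\theta_j$ independent priors as in Lemma 6, and let $q_j(\theta)$ be the probability under $\theta$ that $\mathcal E_{n_j}\ge j\varepsilon_{n_j}$. Each $q_j$ has prior mean at least $1/16$. By the reverse Fatou lemma, so does $\limsup_jq_j$. Some $\theta$ therefore has $\limsup_jq_j(\theta)\ge1/16$. □

**Corollary 1** *Fix $d$ and $B,M\ge1$.*

*(a) A uniformly efficient estimator over $\mathcal M(\phi,B,M)$ exists if and only if $t\phi(t)\to0$. In that case the TMLE based on the constrained MLE is one.*

*(b) If $\phi(t)=\min(1,t^{-\gamma})$ with $0<\gamma<2$, then*

$$
\inf\ \sup_{\mathcal M(\phi,B,M)}E\,\mathcal E_n\asymp n^{-\gamma/(1+\gamma)},
$$

*where the infimum is over all estimators. For $\gamma<1$ this is also the minimax order of $E|\hat\psi-\psi_{0,n}|$.*

*(c) Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(t)=o(t)$. For every sequence of estimators there is a stationary ergodic series satisfying (1), with logits in $\mathcal V(1,1)$ and $E\Phi(\iota_1^+)<\infty$, at which neither $\hat\psi-\psi_0$ nor $\hat\psi-\psi_{0,n}$ is $O_P(n^{-1/2})$.*

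*(d) If the condition on $\iota_1$ is dropped, (c) holds with $n^{-1/2}$ replaced by any positive sequence tending to zero.*

**Proof:** For $t\ge6$ put $L=\lfloor t/3\rfloor\ge t/6$ and $n=\lceil L/\phi(3L)\rceil$. Then $nr_n\ge L$, so

$$
nr_n^2\ge L^2/n\ge L\phi(3L)/2\ge t\phi(t)/12.
$$

Hence

$$
\limsup_{n\to\infty}nr_n^2\ge\tfrac1{12}\limsup_{t\to\infty}t\phi(t).\tag{13}
$$

Necessity in (a) follows from (13) and Theorem 3(a). Sufficiency follows from (5) and Theorem 1.

In (b) we have $r_n\asymp n^{-\gamma/(1+\gamma)}$. Theorem 3(a) gives the lower bound, and Theorem 1 with Lemma 2(a) gives the upper bound. The last term of (2) has mean absolute value $O(n^{-1/2})$, which is negligible if $\gamma<1$.

For (c), choose increasing $s_k\ge4^k$ with $\Phi(s_k)\le4^{-k}s_k$. Let $Z$ equal $s_k$ with probability $k/s_k$ for $k\ge1$, and 0 otherwise. Then $E\Phi(Z)<\infty$. Put $\phi(t)=P(Z>t)$. Every law in $\mathcal M(\phi,1,1)$ has $E\Phi(\iota_1^+)\le E\Phi(Z)$. Also $t\phi(t)\ge k/2$ at $t=s_k/2$, so by (13) Theorem 3(b) applies with $\varepsilon_n=n^{-1/2}$. In the example both estimation errors differ from $R_n(\hat\psi)$ by $O_P(n^{-1/2})$, which proves (c).

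For (d), take $\phi\equiv1$, so that $r_n=1$. Apply Theorem 3(b) to the maximum of $n^{-1/2}$ and the given sequence. □

### 6.2 Covariates with finitely many values

The stationary example uses very fine grids. When the variation bound grows, as it does in the sieve of van der Laan (2015), polynomially many covariate values are enough.

**Theorem 4** *Fix $d$ and $B\ge1$. For all large $n$, all $M\ge1$ and all $b$ with $3\log n\le b\le n/M$,*

$$
2^{-17}\Big(\frac{Mb}n\Big)^{2/3}\le\inf\ \sup_{\mathcal M_b(B,M)}E\,\mathcal E_n\le K\Big(\frac{Mb\,\ell(n)}n\Big)^{2/3}.
$$

*For $d=1$ the two bounds have the same order. In that case, along any sequence of such pairs $(M,b)$, uniformly efficient estimation is possible if and only if $Mb=o(n^{1/4})$.*

**Proof:** The upper bound is Theorem 1 with Lemma 2(b). For the lower bound put

$$
\rho=(Mb/n)^{1/3}\le1,\quad\sigma=\rho/32,\quad k=\lceil M/\rho\rceil,\quad L=\lfloor n/k\rfloor,\quad N=\lfloor e^b/n\rfloor.
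$$

Then $k\le2M/\rho=2\rho^2n/b\le n/2$.

Run $k$ searches one after another in disjoint half-open intervals that avoid 0. Each has amplitude $\sigma$, length $L$ and $N$ points. Set the remaining covariates to 0. This uses $kN+1\le e^b$ values.

Under $P^0$ let $u=0$. Under $P^\theta$, for $\theta\in\{1,\dots,N\}^k$, let $u=\sigma\kappa_{\theta_j}$ on the $j$-th interval and $u=0$ elsewhere. By (9) the logits have variation norm at most $16\sigma k\le M$.

The runs are independent under both $P^0$ and $\bar P$, and $2\sigma^2L\le b/512$. Lemma 4 gives

$$
\log\{1+\chi^2(\bar P\,\|\,P^0)\}\le4ke^{b/512}/N\le4n^2e^{-511b/512}\to0.
$$

Since $T=kL\ge n/2$ and $\sigma^2n\ge n^{1/3}/1024$, Lemma 5 applies with $m=n$ for all large $n$. Under one of these laws, $\mathcal E_n\ge2^{-13}\rho^2$ with probability at least $1/16$. This proves the lower bound and the necessity of $Mb=o(n^{1/4})$. □

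For $d=1$ and $b=3\log n$, efficient estimation is thus possible exactly when $M\log n=o(n^{1/4})$. By the second reading of $\mathcal E_n$, this is exactly when the propensity logit can be estimated faster than $n^{-1/4}$ in empirical norm.

For i.i.d. data with $d=1$, root-$n$ consistency survives up to $M=O(\sqrt n)$ by a standard matching argument. Order the units by $W$ around a circle. Impute the outcome of each unit under treatment $a$ from the first unit at or after it that received $a$, using 0 if there is none. Given the covariates, the treatments are independent with probabilities bounded away from 0 and 1, so runs of equal treatments have geometric tails. Each gap between neighbors is therefore crossed by $O(1)$ matches on average, and the number of uses of each outcome has a bounded second moment. The mean absolute error for $\psi_{0,n}$ is $O(M/n+n^{-1/2})$. Theorem 4 shows that feedback removes this gain.

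## 7 Discussion

For the average causal effect, the efficiency theorem of van der Laan (2015) extends to all stationary ergodic series satisfying (1) whose logits have finite variation norm and whose covariates have finite mutual information with the past. It needs no mixing rate and no sample splitting. It does not extend under a moment condition of smaller order, and the obstruction applies to every estimator. In the example the covariate is scalar, the propensity score lies in $[\frac13,\frac23]$, and the efficient influence curve obeys its usual central limit theorem.

The obstruction to root-$n$ consistency needs both an unknown propensity score and feedback into the covariates. With a known propensity score bounded away from 0 and 1, inverse probability weighting is root-$n$ consistent for $\psi_{0,n}$ under (1). Our lower bounds therefore do not conflict with results on adaptive randomized trials.

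The tail condition is sharp as a condition on a model. It is not necessary for each individual series. When $\limsup t\phi(t)$ is positive and finite, we have excluded uniform efficiency but have not decided whether one estimator can be efficient at each fixed law. For $d\ge2$, Theorem 4 leaves a logarithmic gap. Finally, Theorem 2 selects the variation norm by a penalty, and we have not analyzed cross-validation under dependence.

# Appendix

## A Proof of the maximal inequality

The rounding of knots follows the smoothed analysis of thresholds in Rakhlin et al. (2011), and chaining with a quadratic offset follows Rakhlin and Sridharan (2014). We apply both separately at each level of the information density.

We also use Theorem 1 of Aistleitner et al. (2018). For every Borel probability measure on a $d$-dimensional cube and every $k\ge2$, there are $k$ points whose empirical measure differs from it by at most $c_d(\log k)^{d-1/2}/k$ on every box anchored at the origin. For $d=1$, quantiles give the bound $1/k$. Thus the error is at most $K\ell(k)/k$ for all $k\ge1$.

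**Proof of Lemma 1:** Here $K$ depends on $d$, $c$ and $K_0$. Extend $h$ to $[0,1]^d\times\mathbb R^4$ by truncating its second argument. It suffices to bound

$$
\sup_f\Big\{\Big|\sum_{i\in I}\xi_ih_f(W_i)\Big|-c\sum_{i\in I}h_f(W_i)^2\Big\}\tag{14}
$$

for each $I=I_j$ and then add the bounds.

The trivial bound $K_0|I|$ has mean $K_0m_j$. It covers $j=\infty$, the case $m_j=0$, and the first entry of the minimum in (4). So fix $j<\infty$ and $k\ge1$, and write $t=t_j$ and $m=m_j>0$. We bound (14) by a nonnegative variable with mean at most $K\{kt+mM^2\ell(k)^2/k^2\}$.

**A nonrandom dictionary:** Let $N=\lceil n^3e^t\rceil$. In each coordinate take the grid formed by 0, 1 and the quantiles of order $1/N,\dots,(N-1)/N$ of that marginal of $\mu$. Each open interval between consecutive grid points has marginal mass at most $1/N$.

Let $\Omega$ be the event that, in some coordinate, two covariates with indices in $I$ fall in the same open interval. Apply (3) to the later index of each pair. This gives $P(\Omega)\le dn^2e^t/N\le d/n$.

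Let $\mathcal D$ consist of the products over coordinates of indicators $1\{w_l\ge z\}$ or $1\{w_l>z\}$, with $z$ in the grid. It contains the zero function. Since $t\ge\log(en)$,

$$
\log|\mathcal D|\le d\log(2N+2)\le Kt.
$$

Off $\Omega$, every orthant indicator agrees on $\{W_i:i\in I\}$ with a member of $\mathcal D$. Indeed, suppose a threshold $x_l$ lies in an open interval $(z,z')$. That interval contains the $l$-th coordinate of at most one of these covariates. Use $1\{w_l>z\}$ if there is one and it is at least $x_l$, and use $1\{w_l\ge z'\}$ otherwise.

**Approximation with few knots:** Let $g$ have $\|g\|_v\le M$ and measure $\nu$. Complete $\nu^+/M$ and $\nu^-/M$ to probability measures on $[0,2]^d$ by putting the missing mass at $(2,\dots,2)$. For every $k'\ge1$ the cited theorem gives points $x_r,x'_r$ with

$$
\sup_{w\in[0,1]^d}\Big|g(w)-\frac M{k'}\sum_{r=1}^{k'}\big(1\{w\ge x_r\}-1\{w\ge x'_r\}\big)\Big|\le\frac{KM\ell(k')}{k'}.
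$$

Knots outside the unit cube contribute the zero function.

Put $k_q=2^qk$ and $\rho_q=KM\ell(k_q)/k_q$ for $q\ge0$. Apply this approximation with $k'=k_q$ to the four components of $f$, replace the indicators by members of $\mathcal D$, and compose with $h$. We obtain nonrandom finite sets $\mathcal H_q$ with $\log|\mathcal H_q|\le Kk_qt$ and the following property. Off $\Omega$, for every $f$ there are $h_q\in\mathcal H_q$ with

$$
\max_{i\in I}|h_f(W_i)-h_q(W_i)|\le\rho_q\qquad\text{for all }q.\tag{15}
$$

**Chaining:** For a nonrandom finite set $\mathcal H$ and $\lambda>0$ define

$$
X(\mathcal H,\lambda)=\max_{g\in\mathcal H\cup\{0\}}\Big\{\Big|\sum_{i\in I}\xi_ig(W_i)\Big|-\lambda\sum_{i\in I}g(W_i)^2\Big\}.
$$

The event $\{i\in I\}$ is determined by $(\mathcal F_{i-1},W_i)$. By Hoeffding's lemma and successive conditioning, the variables

$$
\exp\Big\{\pm2\lambda\sum_{i\in I}\xi_ig(W_i)-2\lambda^2\sum_{i\in I}g(W_i)^2\Big\}
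$$

have mean at most 1. Jensen's inequality therefore gives

$$
EX(\mathcal H,\lambda)\le\frac{\log(2|\mathcal H|+2)}{2\lambda}.\tag{16}
$$

Off $\Omega$, at the covariates indexed by $I$, we have $h_f=h_0+\sum_q(h_{q+1}-h_q)$ and $h_f^2\ge h_0^2/2-\rho_0^2$. Put $\bar\rho_q=\rho_q+\rho_{q+1}$ and $\lambda_q=(k_qt/m)^{1/2}/\bar\rho_q$. By (15), the quantity (14) is at most

$$
K_0n1_\Omega+X(\mathcal H_0,c/2)+c|I|\rho_0^2+\sum_{q\ge0}\Big\{X(\mathcal H_{q+1}-\mathcal H_q,\lambda_q)+\lambda_q|I|\bar\rho_q^2\Big\}.
$$

By (16), its mean is at most

$$
K\Big\{kt+m\rho_0^2+\sum_{q\ge0}\bar\rho_q(mk_qt)^{1/2}\Big\}.
$$

Since $\ell(2^qk)\le(1+q)^d\ell(k)$, the series is at most $K\rho_0(mkt)^{1/2}\le K(kt+m\rho_0^2)$. This is the required bound. □

## B Evaluation of the complexity term

**Proof of Lemma 2:** (a) Since $\beta>1/3$, we have $\ell(k)^2/k^2\le Kk^{1-1/\beta}$. If $m_j>t_j$, the choice $k=\lceil(m_j/t_j)^\beta\rceil$ bounds the $j$-th term of (4) by $Kt_j^{1-\beta}m_j^\beta$. If $m_j\le t_j$, the same bound holds because the term is at most $m_j$. In particular the term $j=0$ is at most $Kn^\beta\log(en)$.

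The tail assumption gives $m_\infty=0$, and $m_j\le4\eta nt_j^{-\gamma}$ for $j\ge1$. We may assume $\eta>0$. With $x=(\eta n)^{1/(1+\gamma)}$, the $j$-th term for $j\ge1$ is at most

$$
Kx\min\big\{(x/t_j)^\gamma,\ (t_j/x)^{1-\beta(1+\gamma)}\big\}.
$$

Both exponents are positive and $t_j$ is geometric, so these terms sum to at most $Kx$.

(b) Only levels with $t_j\le2b$ are occupied, and $m_j\le n$. For these levels take $k=\lceil(2M^2n\ell(n)^2/t_j)^{1/3}\rceil$. The number inside the ceiling is at least 1, and $\ell(k)\le K\ell(n)$ because $M\le n$. So the $j$-th term is at most $K(M^2n\ell(n)^2t_j^2)^{1/3}$. Summing this geometric series gives $\Lambda_n\le K(M^2b^2n\ell(n)^2)^{1/3}$. □
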